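# Sound and Complete Reward Metrics for Concave Multi-Objective Reinforcement Learning: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For scalar rewards, STARC metrics bound worst-case regret from above and from below. Panda and Skalse showed that their cardinal extension to maximin utility loses the lower bound. Their result leaves open whether some other distance succeeds, for maximin or for any other nonlinear semantics. This paper decides the question for every monotone concave welfare function of expected returns.

The answer depends on one number, the doubling constant of the welfare function. If it is positive, an explicit metric is sound and Hölder-complete, with constants independent of the environment. If it is zero, no pseudometric is sound and complete, however weak the required rates. The same condition decides whether finitely many policy comparisons identify a reward up to small regret.

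Unless the welfare function orders returns as a weighted sum does, no sound metric has a completeness exponent below two. For power means of $k\ge2$ positive returns, the optimal exponent is $\max\{2,1/p\}$ when $0<p<1$ and is $k$ for Nash welfare. No metric exists when $p<0$.

The positive results use a canonical utility defined from the policy ordering alone. For regret measured on this scale, the resulting distance is sound and complete within a factor of two for all continuous utilities. For maximin specifications it can be approximated in polynomial time, which solves the ordinal maximin problem of Panda and Skalse.

## 1 Introduction

### 1.1 The problem

A vector reward $R$ assigns each policy $x$ an expected return $z_R(x)\in\mathbb R^k$. A welfare function $u$ turns this into a utility $F(x)=u(z_R(x))$. Suppose a proxy reward with utility $G$ is used in place of $R$. Its worst-case regret is the largest normalized loss of true utility over moves that the proxy accepts.

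When $u$ is a weighted sum, STARC distance equals this regret up to constant factors [Skalse et al., 2024]. Small distance is then both sufficient and necessary for a proxy to be safe. Panda and Skalse [2026] sought analogous distances for vector rewards and found several candidates incomplete. The failure of a candidate does not settle the underlying question:

> *For which welfare functions does any sound and complete reward metric exist, and how tight can it be?*

### 1.2 Main answer

Consider a line segment of return vectors along which $u$ strictly increases. Let $\kappa(u)$ be the infimum, over all such segments, of the fraction of the total gain earned on the second half. For monotone concave $u$, **a sound and complete reward metric exists if and only if $\kappa(u)>0$** (theorem 6.3).

Tightness is measured by the least $\theta$ for which some pseudometric $d$ satisfies $L\,d^{\theta}\le\text{regret}\le U d$. For $k\ge2$ objectives the results are as follows.

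| Welfare function | Return domain | Least exponent |
|---|---|---|
| Weighted sum | any box | $1$ |
| Power mean, $0<p<1$ | $(0,\infty)^k$ | $\max\{2,1/p\}$ |
| Nash welfare (geometric mean) | $(0,\infty)^k$ | $k$ |
| Power mean, $p<0$; maximin | $(0,\infty)^k$ | no metric |
| Power mean, $-\infty<p<1$; soft minimum | $(a,b)^k$, $0<a<b<\infty$ | $2$ |
| Any $u$ whose ordering is not a weighted sum's | $\mathbb R^k$ | no metric |

### 1.3 Positive results

1. Every continuous utility has an explicit canonical form that depends only on its ordering. The uniform distance between canonical forms, called Ordinal STARC, matches regret on that scale within a factor of two (theorems 4.3 and 4.5).
2. If $\kappa(u)>0$, a power rescaling of the canonical form gives a metric that is sound and complete for regret in $u$ itself (theorem 6.3).
3. These metrics attain every finite exponent in the table (theorems 7.3, 8.4 and 8.5).
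4. For maximin, Ordinal STARC is approximable by linear programming, without enumerating policies (theorem 9.1).

### 1.4 Negative results

1. If $\kappa(u)=0$, no pseudometric tracks regret, and no finite set of comparisons guarantees small regret (theorem 6.3).
2. An exponent below two forces the ordering of a weighted sum (theorem 7.2).
3. With unrestricted real rewards, only bilipschitz recodings of weighted sums admit a metric (corollary 8.1).
4. A single kink in an indifference surface excludes every metric (corollary 8.2).

### 1.5 Theorem dependencies

Section 4 reduces regret bounds to the shape of one concave curve. Section 5 controls that curve by $\kappa(u)$. Section 6 adds the converse and proves the existence theorem. Sections 7 and 8 determine exponents. The algorithm in section 9 uses only section 4.

## 2 Related Work and the Novelty Boundary

### 2.1 Scalar reward distances

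EPIC [Gleave et al., 2021] and DARD [Wulfe et al., 2022] compare canonicalized scalar rewards. Skalse et al. [2024] prove that STARC metrics are sound, complete, and unique up to bilipschitz equivalence. The regret criterion used here is theirs, and so is the plan of canonicalizing before taking a norm.

### 2.2 Multi-objective rewards

The closest work is Panda and Skalse [2026]. They prove that the uniform distance between normalized utilities is sound, and that it is incomplete when two nonlinear utilities share an ordering (their theorems 4.7, 4.8 and 11.5). The lower bounds below build on their use of same-order pairs. Adding a third utility turns an obstruction to one distance into an obstruction to all distances. Their section 11.6 and open problem 18.1 ask for a tractable ordinal maximin metric with an operational guarantee. Their open problem 18.9 asks for a graded distance on general orderings.

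Skalse and Abate [2023] show that a multi-objective ordering is expressible by a scalar reward only if it comes from a weighted sum. Theorem 7.2 reaches a similar conclusion from a hypothesis about metrics. Pardeshi et al. [2024] study the learning of power means, and Drago et al. [2026] study the learning of vector rewards from comparisons.

### 2.3 Canonical utilities and preference recovery

The canonical form below is an adversarial version of the probability equivalent of von Neumann and Morgenstern [1947]. Other ways to select a utility from an ordering include least concave representations [Debreu, 1976] and jointly continuous representations [Mas-Colell, 1977]. Measuring nested convex level sets by a geometric size is also an established device; Manselli and Pucci [1991] use mean width. Chambers et al. [2021, 2023] give sufficient conditions for recovering preferences and utilities from finite choice data.

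### 2.4 What is claimed

To our knowledge, the existence criterion, its equivalence with finite identifiability, the quadratic barrier, the exact exponents, and Ordinal STARC are new. Iterating a doubling inequality to obtain Hölder bounds is standard analysis. Lemma 7.1 is a version of the classical fact that nonparallel flat indifference surfaces admit no concave utility [see Kannai, 1977].

## 3 Mathematical Setting

### 3.1 Environment and regret

Fix a finite Markov decision process with discount $\gamma<1$ and a given initial distribution. Policies are identified with their discounted occupancies. These form a polytope $\Omega$, defined by nonnegativity and the flow equations [Panda and Skalse, 2026, lemma 4.1]. Assume $n=\dim\Omega\ge2$, which already holds for one state with three actions. All occupancies have mass $1/(1-\gamma)$, so every affine map $\Omega\to\mathbb R^k$ is the return map $z_R$ of some reward.

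A *utility* is a continuous function on $\Omega$. For nonconstant $F$, put

$$N(F)=\frac{F-\min F}{\max F-\min F},\qquad \rho(F\mid G)=\max_{G(y)\ge G(x)}\big[N(F)(x)-N(F)(y)\big].$$

For two nonconstant utilities, let $\bar\rho(F,G)=\max\{\rho(F\mid G),\rho(G\mid F)\}$. Adding and subtracting $N(G)$ at both endpoints gives

$$\bar\rho(F,G)\le2\|N(F)-N(G)\|_\infty.\tag{1}$$

### 3.2 Welfare functions

Let $Z\subseteq\mathbb R^k$ be a product of nonempty open intervals, possibly unbounded. A *welfare function* is a concave $u:Z\to\mathbb R$ that is nondecreasing in each coordinate and strictly increasing in the direction $\mathbf 1=(1,\dots,1)$. Every supergradient $g\in\partial u(z)$ then satisfies $g\ge0$ and $g\cdot\mathbf 1>0$. Call $u$ *ordinally linear* if $u(z)=h(w\cdot z)$ for a fixed vector $w$ and a strictly increasing $h$.

Let $\mathcal F_u$ consist of the nonconstant utilities $u\circ z_R$ with $z_R(\Omega)\subset Z$. Normalization affects neither ordering nor regret, so $F$ and $N(F)$ are identified when convenient.

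**Definition 3.1 (Doubling constant).** If $u$ is strictly increasing along the segment from $a$ to $b$ in $Z$, the function

$$f(t)=\frac{u(a+t(b-a))-u(a)}{u(b)-u(a)},\qquad 0\le t\le1,$$

is an *ascent*. Set $\kappa=\kappa(u)=\inf_f\,[1-f(1/2)]$, where the infimum is over all ascents.

Concavity gives $0\le\kappa\le1/2$. If $f$ is an ascent and $\ell:\Omega\to[0,1]$ is affine and onto, then $f\circ\ell\in\mathcal F_u$, with return map $a+\ell(x)(b-a)$.

Along a line in the direction $\mathbf 1$, the right derivative of $u$ is positive, finite and right-continuous. A short piece of this line therefore gives an ascent with all slopes in $[1/2,2]$. Fix one such ascent and call it $\psi$.

### 3.3 Soundness and completeness

**Definition 3.2 (Regret criteria).** Let $d$ be a pseudometric on $\mathcal F_u$.

1. It *tracks regret* if, for all sequences of pairs, $d(F_j,G_j)\to0$ exactly when $\bar\rho(F_j,G_j)\to0$.
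2. It *has exponent* $\theta\ge1$ if $L\,d^\theta\le\bar\rho\le Ud$ for some $L,U>0$.

The class $\mathcal F_u$ is *finitely identifiable* if for each $\epsilon>0$ there is a finite $P\subset\Omega$ such that any two members that order $P$ identically satisfy $\bar\rho\le\epsilon$.

The guarantee of scalar STARC gives exponent one. Tracking regret is the same requirement with all rates removed. A pseudometric on reward arrays that tracks regret vanishes on arrays with equal utility, so nothing is lost by working on $\mathcal F_u$.

The negative results use $\bar\rho$ and allow constants to depend on the environment. The positive results for $\mathcal F_u$ hold for the one-sided regret $\rho(F\mid G)$, with constants that do not depend on the environment.

If $d$ has exponent $\theta$ and $F,F'$ have the same ordering, then $d(F,F')=0$. The triangle inequality gives, for every $G\in\mathcal F_u$,

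$$\bar\rho(F,G)\le U\big(\bar\rho(F',G)/L\big)^{1/\theta}.\tag{2}$$

## 4 Ordinal STARC

### 4.1 Control equivalents

For $q\in\Omega$ and $t\in[0,1]$, let

$$A(q,t)=tq+(1-t)\Omega .$$

This is the set of outcomes when the agent's policy $q$ is run with probability $t$ and an adversary's policy is run otherwise. It contains $q$ and shrinks as $t$ grows.

**Definition 4.1 (Ordinal STARC).** The *control equivalent* of a utility $F$ is

$$\widehat F(x)=\min\{t: \text{there is } q\in\Omega \text{ with } F\ge F(x)\text{ on }A(q,t)\}.$$

For $0<\alpha\le1$, put $d_\alpha(F,G)=\|\widehat F^{\alpha}-\widehat G^{\alpha}\|_\infty$. *Ordinal STARC* is $d_1$.

The minimum exists by compactness, since $(q,t)=(x,1)$ is feasible. It is the least probability of control with which the agent can guarantee an outcome as good as $x$.

**Lemma 4.2 (Canonical form).** *For every utility $F$:*

1. *$\widehat F$ depends only on the ordering of $F$, and represents that ordering.*
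2. *Every $A(q,t)$ contains a point at which $\widehat F\le t$.*
3. *If $F$ is affine and nonconstant, then $\widehat F=N(F)$.*

*Proof.* The definition uses only the ordering, and $F(x)\ge F(y)$ implies $\widehat F(x)\ge\widehat F(y)$. Suppose $F(x)>F(y)$, and let $A(q,t)$ witness $\widehat F(x)=t$. This set omits $y$, so $t>0$. By uniform continuity, $F>F(y)$ on $A(q,t')$ for some $t'<t$. Hence $\widehat F(y)<\widehat F(x)$.

For part 2, take a minimizer of $F$ on $A(q,t)$. For part 3, the minimum of $N(F)$ on $A(q,t)$ is $tN(F)(q)$, and its largest value over $q$ is $t$. □

### 4.2 Zero set and completeness

Regret on the canonical scale is

$$\widehat\rho(F\mid G)=\sup_{G(y)\ge G(x)}\big[\widehat F(x)-\widehat F(y)\big].$$

By lemma 4.2, it equals $\rho(F\mid G)$ when $F$ comes from a scalar reward.

**Theorem 4.3 (Ordinal soundness and completeness).** *Each $d_\alpha$ is a pseudometric on utilities. It vanishes exactly when the two orderings agree, including their ties. Moreover,*

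$$d_1(F,G)\le\max\{\widehat\rho(F\mid G),\widehat\rho(G\mid F)\}\le2d_1(F,G).$$

*Proof.* The first two statements follow from lemma 4.2(1). If $G(y)\ge G(x)$, then $\widehat G(y)\ge\widehat G(x)$, and therefore

$$\widehat F(x)^\alpha-\widehat F(y)^\alpha\le2d_\alpha(F,G).\tag{3}$$

This gives the upper bound.

Fix $x_0\in\Omega$ and apply lemma 4.2(2) to $F$ on a set witnessing $\widehat G(x_0)$. This yields $y$ with

$$G(y)\ge G(x_0),\qquad\widehat F(y)\le\widehat G(x_0).\tag{4}$$

Thus $\widehat\rho(F\mid G)\ge\widehat F(x_0)-\widehat G(x_0)$. Exchange $F$ and $G$ and take the supremum over $x_0$. □

### 4.3 The guarantee curve

For a nonconstant concave utility $F$, define

$$\varphi_F(t)=\max_{q\in\Omega}\ \min_{A(q,t)}N(F).$$

Call $F$ *unsatiated* if $\varphi_F(t)<1$ for all $t<1$. Equivalently, its set of maximizers has empty interior relative to $\Omega$.

**Lemma 4.4 (Factorization).** *The curve $\varphi_F$ is continuous, concave and nondecreasing, with $\varphi_F(0)=0$ and $\varphi_F(1)=1$. It satisfies $N(F)=\varphi_F\circ\widehat F$, and hence $N(F)\ge\widehat F$. It is strictly increasing if $F$ is unsatiated.*

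*Proof.* Continuity follows from uniform continuity of $F$. Monotonicity and the endpoint values are immediate.

For concavity, let $q_i$ attain $\varphi_F(t_i)$, and let $t=\lambda t_1+(1-\lambda)t_2>0$. Put $q=(\lambda t_1q_1+(1-\lambda)t_2q_2)/t$. For every $y\in\Omega$,

$$tq+(1-t)y=\lambda\big(t_1q_1+(1-t_1)y\big)+(1-\lambda)\big(t_2q_2+(1-t_2)y\big).$$

Concavity of $F$ gives $\varphi_F(t)\ge\lambda\varphi_F(t_1)+(1-\lambda)\varphi_F(t_2)$.

By definition, $\widehat F(x)$ is the least $t$ with $\varphi_F(t)\ge N(F)(x)$, so continuity gives the factorization. Finally, a concave nondecreasing function is strictly increasing until it reaches its maximum. □

**Theorem 4.5 (One-sided completeness).** *Let $F$ be concave and unsatiated, and let $G$ be any utility. For each $x_0\in\Omega$ there are $x,y$ with $G(y)\ge G(x)$ and*

$$\widehat F(x)\ge\max\{\widehat F(x_0),\widehat G(x_0)\},\qquad\widehat F(y)\le\min\{\widehat F(x_0),\widehat G(x_0)\}.$$

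*Consequently, with $d=d_1(F,G)$,*

$$d\le\widehat\rho(F\mid G)\le2d,\qquad 1-\varphi_F(1-d)\le\rho(F\mid G)\le\varphi_F(\min\{2d,1\}).\tag{5}$$

*Proof.* If $\widehat F(x_0)\ge\widehat G(x_0)$, take $x=x_0$ and take $y$ from (4).

Otherwise put $y=x_0$ and $t=\widehat G(x_0)$, and let $q$ attain $\varphi_F(t)$. Since $\varphi_F$ is strictly increasing, $\widehat F\ge t$ throughout $A(q,t)$. By lemma 4.2(2), this set contains $x$ with $\widehat G(x)\le t$. Thus $G(x)\le G(y)$.

The first chain in (5) follows, using (3). For the second, the increment of $\varphi_F$ over an interval of length $\delta$ lies between $1-\varphi_F(1-\delta)$ and $\varphi_F(\delta)$. □

### 4.4 From curve bounds to regret bounds

**Proposition 4.6 (Transfer).** *Let $F$ be nonconstant and concave. Suppose that, for all $t\in[0,1]$,*

$$\varphi_F(t)\le Ct^\alpha,\qquad1-\varphi_F(1-t)\ge ct^\beta,\tag{6}$$

*where $c>0$ and $0<\alpha\le1\le\beta$. Put $\theta=\max\{\beta,1/\alpha\}$. Then every utility $G$ satisfies*

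$$c\,2^{-\beta}\,d_\alpha(F,G)^\theta\le\rho(F\mid G)\le\frac{2C}{\alpha}\,d_\alpha(F,G).$$

*Proof.* Take $0\le a<b\le1$ and let $\Delta=b^\alpha-a^\alpha$. Concavity and the inequality $1-r^\alpha\ge\alpha(1-r)$ give

$$\varphi_F(b)-\varphi_F(a)\le\varphi_F(b)(1-a/b)\le C\Delta/\alpha .$$

Together with (3), this proves the upper bound.

Concavity also gives

$$\varphi_F(b)-\varphi_F(a)\ge(b-a)\frac{1-\varphi_F(a)}{1-a}\ge c(b-a)(1-a)^{\beta-1}.$$

If $a\le1/2$, use $b-a\ge\Delta^{1/\alpha}$. If $a>1/2$, use $1-a\ge b-a\ge\Delta/2$. In both cases the increment is at least $c2^{-\beta}\Delta^\theta$. By (6), $F$ is unsatiated, so the pairs supplied by theorem 4.5 prove the lower bound. □

## 5 Doubling Geometry

Throughout this section, $\kappa>0$ and $K=\kappa^4$.

### 5.1 From ascents to arbitrary segments

The constant $\kappa$ concerns only increasing segments. The guarantee curve also depends on segments that rise and then fall. Monotonicity of $u$ connects the two.

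**Lemma 5.1 (Supported segments).** *If $z,m\in Z$ and $g\cdot(m-z)\ge0$ for some $g\in\partial u(m)$, then*

$$u(m)-u\big(\tfrac{z+m}2\big)\ge\kappa\,\big(u(m)-u(z)\big).$$

*Proof.* If $g\cdot(m-z)>0$, then $m$ is the unique maximizer of $u$ on $[z,m]$. By concavity, $u$ strictly increases along this segment, and definition 3.1 applies. In the case of equality, replace $z$ by $z-s\mathbf 1$ and let $s\downarrow0$. □

**Lemma 5.2 (Doubling on every segment).** *Let $a,b\in Z$, let $f(t)=u(a+t(b-a))$, and let $M\ge\max_{[0,1]}f$. Then*

$$M-\min\{f(1/2),f(1)\}\ge K\,\big(M-f(0)\big).$$

*Proof.* Denote the left side by $\epsilon$. Concavity gives $M-\epsilon\le f\le M$ on $[1/2,1]$. Write $v=b-a=v^+-v^-$ in terms of coordinatewise positive and negative parts. Put $m=a+\frac34v$ and choose $g\in\partial u(m)$. Since $f(1)\le f(3/4)+g\cdot v/4$, we have $-g\cdot v\le4\epsilon$.

Let $\tau\ge0$ be least with $\frac34g\cdot v+\tau\,g\cdot v^-\ge0$. The value $3/4$ satisfies this inequality because $g\cdot v^+\ge0$. Hence $\tau\le3/4$ and $\tau\,g\cdot v^-\le3\epsilon$. Put

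$$z=a-\tau v^-,\qquad e=\tfrac14\tau v^-,\qquad m'=m+\tfrac18(z-m).$$

The points $z$ and $m\pm e$ lie in the coordinate box spanned by $a$ and $b$, and so they lie in $Z$.

By construction, $g\cdot(m-z)\ge0$ and $u(z)\le u(a)$. Three applications of lemma 5.1 give

$$u(m)-u(m')\ge\kappa^3\big(M-\epsilon-f(0)\big).\tag{7}$$

Since $e\ge0$, lemma 5.1 also applies to the segment from $m-e$ to $m+e$. It gives

$$\kappa\big(u(m)-u(m-e)\big)\le u(m+e)-u(m)\le g\cdot e\le\tfrac34\epsilon .$$

The point $m'$ is the midpoint of $m-e$ and $a+\frac9{16}v$, and the latter has welfare at least $M-\epsilon$. Therefore

$$u(m)-u(m')\le\frac\epsilon2+\frac{3\epsilon}{8\kappa}.\tag{8}$$

Combining (7) and (8) yields $\kappa^4(M-f(0))\le(\kappa^4+\kappa/2+3/8)\,\epsilon\le\epsilon$. □

### 5.2 Uniform Hölder bounds

**Lemma 5.3 (Environment-free regularity).** *Put $\alpha=-\log_2(1-K)$ and $\beta=-\log_2K$. For every normalized $F\in\mathcal F_u$, all $x,q\in\Omega$, and all $t\in[0,1]$,*

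$$|F((1-t)x+tq)-F(x)|\le5t^\alpha.\tag{9}$$

*Moreover, (6) holds with $C=5$ and $c=K$.*

*Proof.* Put $f(t)=F((1-t)x+tq)-F(x)$. For $s\le r$, the point with parameter $r$ is a mixture of the point with parameter $s$ and of $q$, with weight at most $r$ on $q$. Since $F$ is concave with values in $[0,1]$, this gives $f(r)\ge f(s)-r$. In particular, $f(t)\ge-t$.

Let $M_j$ be the maximum of $f$ on $[0,2^{-j}]$, and put $\lambda=1-K\ge15/16$. The preceding inequality and lemma 5.2 give

$$M_{j+1}-2^{-j}\le\min\{f(2^{-j-1}),f(2^{-j})\}\le\lambda M_j .$$

Since $M_0\le1$, it follows that $M_j\le\lambda^j\big(1+(\lambda-\tfrac12)^{-1}\big)\le4\lambda^j$. For $2^{-j-1}<t\le2^{-j}$ we obtain $f(t)\le4t^\alpha/\lambda\le5t^\alpha$. This proves (9).

Now let $x$ minimize $F$. The minimum of $F$ on $A(q,t)$ is at most $\min\{f(t),f(1)\}$. Since $q$ is arbitrary, $\varphi_F(t)\le5t^\alpha$.

For the other bound, put $e_j=1-\min\{f(1-2^{-j}),f(1)\}$. Lemma 5.2 on $[1-2^{-j},1]$, with $M=1$, gives $e_{j+1}\ge K(1-f(1-2^{-j}))$. Also $e_{j+1}\ge1-f(1)$. Hence $e_{j+1}\ge Ke_j$, and $e_0=1$. It follows that $1-\varphi_F(1-2^{-j})\ge K^j$. Choosing $j$ with $t/2<2^{-j}\le t$ gives $1-\varphi_F(1-t)\ge(t/2)^\beta=Kt^\beta$. □

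## 6 The Existence Theorem

### 6.1 Step-like ascents

**Lemma 6.1 (Steps).** *If $\kappa=0$, then $\sup_f f(t)=1$ for every $t\in(0,1)$, where $f$ ranges over ascents.*

*Proof.* Suppose that $1-f(t)\ge\epsilon>0$ for all ascents. The rescaled restriction of an ascent to a subinterval is again an ascent. Induction therefore gives $1-f(1-(1-t)^j)\ge\epsilon^j$. Taking $j$ with $(1-t)^j\le1/2$ yields $\kappa\ge\epsilon^j>0$. □

### 6.2 The tilted-facet family

Because $n\ge2$, a facet of $\Omega$ has two distinct vertices $o,o'$. Choose an affine map $\ell_0$ from $\Omega$ onto $[0,1]$ that vanishes on this facet. Choose an affine $\ell_*:\Omega\to[0,1]$ that vanishes only at $o$, and put $c_0=\ell_*(o')/2>0$. For $0<\delta\le1$, let $\ell_\delta=N(\ell_0+\delta\ell_*)$. The function being normalized has minimum zero and maximum in $[1,1+\delta]$, so

$$\ell_\delta(o)=0,\qquad\ell_\delta(o')\ge c_0\delta,\qquad\|\ell_\delta-\ell_0\|_\infty\le\delta .$$

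**Lemma 6.2 (Three-reward obstruction).** *For an ascent $f$, put $F=f\circ\ell_\delta$, $F'=\psi\circ\ell_\delta$, and $G=\psi\circ\ell_0$. Then*

$$\bar\rho(F,F')=0,\qquad\bar\rho(F',G)\le4\delta,\qquad\rho(F\mid G)\ge f(c_0\delta).$$

*If some pseudometric has exponent $\theta$, there is consequently a constant $C$ such that*

$$f(t)\le Ct^{1/\theta}\quad\text{for all ascents } f \text{ and all } t\in[0,1].\tag{10}$$

*Proof.* The utilities $F$ and $F'$ have the same ordering. The second bound follows from (1), since $\psi$ is 2-Lipschitz. The utility $G$ ties $o$ with $o'$, whereas $F(o')-F(o)\ge f(c_0\delta)$. Inequality (2) now gives (10) for $t\le c_0$. Enlarging $C$ covers the remaining $t$. □

### 6.3 Classification

**Theorem 6.3 (Existence of reward metrics).** *For a welfare function $u$ and an environment with $\dim\Omega\ge2$, the following are equivalent.*

1. *$\kappa(u)>0$.*
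2. *There are $\alpha\in(0,1]$, $\theta\ge1$ and $L,U>0$ such that, for every $F\in\mathcal F_u$ and every utility $G$,*
$$L\,d_\alpha(F,G)^\theta\le\rho(F\mid G)\le U\,d_\alpha(F,G).$$
3. *Some pseudometric on $\mathcal F_u$ tracks regret.*
4. *$\mathcal F_u$ is finitely identifiable.*

*The constants in statement 2 can be chosen as functions of $\kappa(u)$ alone.*

*Proof.* **1 ⇒ 2 ⇒ 3.** Lemma 5.3 and proposition 4.6 give statement 2. Applying it in both orders gives statement 3.

**3 ⇒ 1.** Suppose that $\kappa=0$ and that $d$ tracks regret. Let $\delta_j\to0$. By lemma 6.1, there are ascents with $f_j(c_0\delta_j)\to1$. Form the triples $F_j,F_j',G$ of lemma 6.2. Tracking gives $d(F_j,F_j')\to0$ and $d(F_j',G)\to0$, so $d(F_j,G)\to0$. But $\bar\rho(F_j,G)\to1$, a contradiction.

**1 ⇒ 4.** Let $P_m$ be the set of averages of $m$ vertices of $\Omega$, with repetition allowed. Each $x\in\Omega$ is a mixture of at most $n+1$ vertices. Rounding its weights gives $x^\circ\in P_m$ such that $x$ and $x^\circ$ share a mixture component of weight at least $1-(n+1)/m$. By (9), every normalized $F\in\mathcal F_u$ satisfies

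$$|F(x)-F(x^\circ)|\le\epsilon_m:=10\big((n+1)/m\big)^\alpha .$$

Let normalized $F,G\in\mathcal F_u$ order $P_m$ identically. Suppose $G(y)\ge G(x)$, and fix $s\in(0,1)$. Let $x_1$ minimize $G$ on $A(x,1-s)$. Then $G(x_1)\le G(y)$, and lemma 5.3 gives $G(x_1)\le1-Ks^\beta$. Let $y_1=(1-s)y+sq$, where $q$ maximizes $G$. Concavity gives

$$G(y_1)-G(x_1)\ge s\big(1-G(x_1)\big)\ge Ks^{\beta+1}.$$

If $2\epsilon_m\le Ks^{\beta+1}$, then $G(y_1^\circ)\ge G(x_1^\circ)$, and hence $F(y_1^\circ)\ge F(x_1^\circ)$. Another use of (9) gives $F(x)-F(y)\le10s^\alpha+2\epsilon_m$. Choose $s$ small and then $m$ large. The same argument applies with $F$ and $G$ exchanged.

**4 ⇒ 1.** Suppose $\kappa=0$, and let $P$ be finite. Choose $\delta$ so small that all $\ell_{\delta'}$ with $0<\delta'\le\delta$ order $P$ identically. Take an ascent with $f(c_0\delta)\ge3/4$, and put $F=f\circ\ell_\delta$. Then $F(o')\ge3/4$. Near $o$ there is a point $y$ with $\ell_0(y)>0$ and $F(y)\le1/4$. For small $\delta'$, the utility $G=\psi\circ\ell_{\delta'}$ prefers $y$ to $o'$. It orders $P$ as $F$ does, yet $\rho(F\mid G)\ge1/2$. □

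Thus a metric with arbitrarily poor rates in one environment implies an explicit metric with power-law rates in all environments. In statement 2, the proxy need not be concave or use the true welfare function.

## 7 The Quadratic Barrier

### 7.1 Flat indifference surfaces

**Lemma 7.1 (Flat surfaces are parallel).** *Suppose that, for a dense set of $z\in Z$, the function $u$ is differentiable at $z$ and constant on $Z\cap(z+\nabla u(z)^\perp)$. Then $u$ is ordinally linear.*

*Proof.* Supergradients are nonzero and locally bounded, and their graph is closed. By taking limits, every $z\in Z$ has a supergradient $g_z$ such that $u$ is constant on $Z\cap(z+g_z^\perp)$.

Fix a segment $[a,b]\subset Z$. Choose $r>0$ so that the closed balls of radius $r$ about its points lie in $Z$. For $z,z'\in[a,b]$ and a unit vector $e\perp g_z$,

$$u(z)=u(z-re)\le u(z')+g_{z'}\cdot(z-z')-r\,g_{z'}\cdot e .$$

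Use $u(z')-u(z)\le g_z\cdot(z'-z)$ and maximize over $e$. This gives

$$r\,\|g_{z'}\|\sin\angle(g_z,g_{z'})\le(g_z-g_{z'})\cdot(z'-z).$$

By compactness, the norms $\|g_z\|$ are bounded away from zero on $[a,b]$. All angles are at most $\pi/2$, because supergradients are nonnegative.

Divide $[a,b]$ into $m$ equal pieces and sum the inequality over consecutive points. The right sides telescope to $(g_a-g_b)\cdot(b-a)/m$. Hence $\angle(g_a,g_b)=O(1/m)$, so the angle is zero. All $g_z$ are therefore proportional to one vector $w$, and $u(z)=h(w\cdot z)$. Strict increase along $\mathbf 1$ makes $h$ strictly increasing. □

### 7.2 No exponent below two

The next proof uses Alexandrov's theorem: a concave function on an open convex subset of $\mathbb R^k$ has a second-order Taylor expansion at almost every point [Evans and Gariepy, 1992, section 6.4].

**Theorem 7.2 (Quadratic barrier).** *If $u$ is not ordinally linear and a pseudometric on $\mathcal F_u$ has exponent $\theta$, then $\theta\ge2$.*

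*Proof.* Theorem 6.3 gives $\kappa>0$. By Alexandrov's theorem and lemma 7.1, there are $z\in Z$ and $v\perp\nabla u(z)$ such that

$$D(s)=u(z)-u(z+sv)$$

is $O(s^2)$ at zero and is not identically zero. The function $D$ is convex and nonnegative.

It vanishes only at zero. Otherwise its zero set is a nondegenerate interval with an endpoint inside the domain. A short segment centered at that endpoint, directed into the zero set, would violate lemma 5.2.

Rescale $v$ so that $z\pm v\in Z$ and $D(s)\le Cs^2$ on $[-1,1]$. For $0<\delta<1/2$, consider three members of $\mathcal F_u$, written as functions of $t=\ell_0(x)$:

$$F(t)=\psi(t),\qquad F'(t)=-D(t-1),\qquad G(t)=-D\big((1+\delta)t-1\big).$$

The first two are strictly increasing. The third increases strictly up to $t_*=1/(1+\delta)$ and then decreases. Both $F'$ and $G$ have range at least $D(-1)$.

The move from $1$ to $t_*$ shows that $\rho(F\mid G)\ge\delta/3$. Moves accepted by $F'$ lower $G$ by at most $D(\delta)$, so $\rho(G\mid F')=O(\delta^2)$.

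To bound $\rho(F'\mid G)$, suppose $t'<t$ and $G(t')\ge G(t)$. Then $t>t_*$, so $G(t')\ge G(1)\ge-C\delta^2$. With $r=1-t'$, the loss in $F'$ is at most $D(-r)$. If $r\le2\delta$, this is at most $4C\delta^2$. If $r>2\delta$, then $(1+\delta)t'-1\le-r/2$, and definition 3.1 gives

$$\kappa D(-r)\le D(-r/2)\le-G(t')\le C\delta^2 .$$

Thus $\bar\rho(F',G)=O(\delta^2)$. Inequality (2) yields $\delta/3=O(\delta^{2/\theta})$ as $\delta\downarrow0$, which forces $\theta\ge2$. □

### 7.3 When the scalar guarantee survives

Let $\Lambda(u)$ be the supremum of $f(t)/t$ over all ascents $f$ and all $t\in(0,1]$.

**Theorem 7.3 (Exponent one).** *A pseudometric of exponent one exists if and only if $u$ is ordinally linear and $\Lambda(u)<\infty$. In that case $\kappa>0$, and $\kappa\,d_1(F,G)\le\rho(F\mid G)\le2\Lambda\,d_1(F,G)$ on $\mathcal F_u$.*

*Proof.* Necessity follows from theorem 7.2 and (10).

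Conversely, $\Lambda<\infty$ implies $\kappa>0$ by lemma 6.1. By ordinal linearity, each normalized $F\in\mathcal F_u$ equals $f\circ\ell$ for an ascent $f$ and a normalized affine $\ell$. Lemma 4.2 gives $\widehat F=\ell$. Since $f$ is $\Lambda$-Lipschitz, (3) proves the upper bound.

By theorem 4.5, there are $x,y$ with $G(y)\ge G(x)$ and $\ell(x)-\ell(y)\ge d_1(F,G)$. Average both points with a minimizer of $\ell$. This preserves the comparison under $G$, whose ordering is affine. The new values of $\ell$ lie in $[0,1/2]$ and differ by at least $d_1(F,G)/2$. On that interval, the slope of $f$ is at least $2\kappa$. □

## 8 Standard Welfare Semantics

### 8.1 Unrestricted rewards

**Corollary 8.1 (Rigidity on $\mathbb R^k$).** *Let $Z=\mathbb R^k$. Some pseudometric tracks regret if and only if $u(z)=h(w\cdot z)$ with $h$ increasing and bilipschitz.*

*Proof.* Sufficiency follows from theorem 7.3.

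For necessity, theorem 6.3 gives $\kappa>0$. Let $\Gamma$ be the set of all supergradients of $u$. Suppose $g\cdot v\ge0$ for every $g\in\Gamma$. Take $g\in\partial u(z)$ and $g'\in\partial u(z')$. Lemma 5.1 on the segment from $z-Tv$ to $z+Tv$ gives

$$\kappa T\,g\cdot v\le\kappa\big(u(z)-u(z-Tv)\big)\le u(z+Tv)-u(z)\le T\,g'\cdot v+O(1).$$

Letting $T\to\infty$ shows that $\inf_\Gamma g\cdot v\ge\kappa\sup_\Gamma g\cdot v$.

With $v=\mathbf 1$, this bounds $g\cdot\mathbf 1$ above and away from zero on $\Gamma$. Next put $w_i=\inf_\Gamma g_i/(g\cdot\mathbf 1)$ and $v=e_i-w_i\mathbf 1$. The values $g\cdot v$ are nonnegative with infimum zero, so they all vanish. Hence every $g\in\Gamma$ equals $(g\cdot\mathbf 1)w$, which proves the claim. □

### 8.2 Kinks

**Corollary 8.2 (One kink suffices).** *If some $\partial u(z)$ contains two nonproportional vectors, no pseudometric tracks regret.*

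*Proof.* Choose $i$ so that $g_i/(g\cdot\mathbf 1)$ is nonconstant on the compact set $\partial u(z)$. Let $\lambda$ be its minimum, and put $v=e_i-\lambda\mathbf 1$. At zero, the function $s\mapsto u(z+sv)$ has right derivative zero and positive left derivative. If $\kappa>0$, this contradicts lemma 5.2 on the segment from $z-sv$ to $z+sv$, with $M=u(z)$ and $s$ small. Now apply theorem 6.3. □

This covers maximin over any compact set of simplex weights, provided two distinct weights attain the minimum at some point of $Z$.

For $u=\min(z_1,z_2)$ on $\mathbb R^2$, the failure is visible at optimal policies. With $t=\ell_0(x)$, take the return maps $(t,t)$ and $\big(t,\frac12\pm\epsilon(t-\frac12)\big)$, and call their utilities $F$ and $G_\pm$. Then $\bar\rho(F,G_+)=0$ and $\bar\rho(G_+,G_-)\le4\epsilon$. Nevertheless, maximizing $G_-$ loses half the range of $F$.

### 8.3 A curvature estimate

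**Lemma 8.3 (Comparable curvature).** *Let $H$ be a normalized $C^2$ concave utility. For $x,q\in\Omega$, write $h(t)=H((1-t)x+tq)$ and $\mu=-h''$. Suppose there are $B\ge1$ and $p\in[0,2]$ such that every such restriction satisfies*

$$\mu(s)\le B(t/s)^{2-p}\mu(t),\qquad0<s\le t\le1.\tag{11}$$

*Let $x$ minimize $H$. For $\delta\in(0,1]$, put $\tau=1-\delta/2$ and $\epsilon=1-\min\{h(1-\delta),h(1)\}$. Then*

$$\mu(\tau)\le\frac{128B\epsilon}{\delta^2},\qquad1\le\frac{3\epsilon}{\delta}+\int_0^\tau s\,\mu(s)\,ds.\tag{12}$$

*If $0<p<1$ or $p=2$, then $H$ satisfies (6) with $\alpha=\min\{p,1\}$, $\beta=2$, and constants depending only on $p$ and $B$.*

*Proof.* On $[1-\delta,1]$, the values of $h$ lie in $[1-\epsilon,1]$. Hence $h'(\tau)\le2\epsilon/\delta$. On $[\tau,1]$, condition (11) gives $\mu\ge\mu(\tau)/(4B)$. The second difference with step $\delta/4$ therefore satisfies

$$2\epsilon\ge2h(1-\delta/4)-h(\tau)-h(1)\ge\frac{\delta^2}{16}\cdot\frac{\mu(\tau)}{4B}.$$

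This is the first bound in (12). The second follows from $h(0)=0$, $h(\tau)\ge1-\epsilon$, and the identity $h(\tau)-h(0)=\tau h'(\tau)+\int_0^\tau s\mu(s)\,ds$.

For $s\le\tau$ we now have $\mu(s)\le128B^2\epsilon\,\delta^{-2}s^{p-2}$. If $p>0$, substitution in (12) gives $\epsilon\ge p\delta^2/(134B^2)$. Since $q$ is arbitrary, the same lower bound holds for $1-\varphi_H(1-\delta)$.

Taking $\delta=1$ gives $h'(s)\le2+128B^2\int_s^{1/2}r^{p-2}\,dr$ for $s\le1/2$. Integration yields $h(t)=O(t^\alpha)$ in the stated cases, and so $\varphi_H(t)=O(t^\alpha)$. □

### 8.4 Exact exponents

Let $M_p(z)=\big(\frac1k\sum_iz_i^p\big)^{1/p}$. As usual, $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum.

**Theorem 8.4 (Power means).** *Let $k\ge2$ and $Z=(0,\infty)^k$.*

1. *For $0<p<1$, the least exponent for $M_p$ is $\max\{2,1/p\}$, and $d_p$ attains it.*
2. *For $M_0$, the least exponent is $k$, and $d_{1/k}$ attains it.*
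3. *For $-\infty\le p<0$, no pseudometric tracks regret.*

*Proof.* **Lower bounds.** For $0\le p<1$, the gradient direction of $M_p$ is not constant, so theorem 7.2 gives $\theta\ge2$. Consider the ascents from $(s,1,\dots,1)$ to $\mathbf 1$. As $s\downarrow0$, they converge pointwise to a function of order $t^p$ near zero when $p>0$, and to $t^{1/k}$ when $p=0$. Inequality (10) gives $\theta\ge1/p$ and $\theta\ge k$, respectively.

For finite $p<0$, the function $T\mapsto M_p(T,1,\dots,1)$ is strictly increasing and bounded. The ascents over $[1,T]$, with $T\to\infty$, show that $\kappa=0$. The case $p=-\infty$ follows from corollary 8.2.

**Upper bounds.** Let $F=M_p\circ z_R$. Let $H$ be the normalization of $\sum_iz_{R,i}^p$ if $p>0$, and of $\sum_i\log z_{R,i}$ if $p=0$. Along a segment $z(t)=a+tv$, the curvature $\mu(t)$ is a constant multiple of $\sum_iv_i^2z_i(t)^{p-2}$. Positivity gives $z_i(t)\le(t/s)z_i(s)$ for $s\le t$, so (11) holds with $B=1$. Since $F$ is an increasing convex function of $H$, we have $N(F)\le H$, and hence $\varphi_F\le\varphi_H$. Lemma 8.3 and proposition 4.6 now prove part 1.

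For $p=0$, let $r$ be the range of $\sum_i\log z_{R,i}$, and use the notation of lemma 8.3. There are two cases.

- If $r\epsilon\le\delta^2/512$, then (12) gives $\sum_iv_i^2/z_i(\tau)^2=r\mu(\tau)\le1/4$. Thus $z_i(s)\ge z_i(\tau)/2$ and $\mu(s)\le4\mu(\tau)$ for all $s\in[0,1]$. The second bound in (12) gives $\epsilon\ge\delta^2/259$.
- Otherwise, at one of the parameters $1-\delta$ and $1$, we have $N(F)\le F/\max F=e^{-r\epsilon/k}\le1-\delta^2/(1024k)$.

In both cases the minimum of $N(F)$ on $A(q,1-\delta)$ is at most $1-\delta^2/(1024k)$. This is the second bound in (6), with $\beta=2$.

For the first bound, use Markov's inequality: a polynomial of degree at most $k$ mapping $[0,1]$ into itself is $k^2$-Lipschitz there [Borwein and Erdélyi, 1995]. The function $F^k$ is a polynomial of degree at most $k$, so $N(F^k)\le k^2t$ along segments starting at a minimizer. For $a,b\ge0$, the map $s\mapsto(a+bs^k)^{1/k}$ is convex on $[0,1]$, which gives $N(F)\le N(F^k)^{1/k}$. Hence $\varphi_F(t)\le(k^2t)^{1/k}$. Proposition 4.6 gives exponent $\max\{2,k\}=k$. □

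By homogeneity, the theorem also holds on $(0,1)^k$. Bounding returns away from zero changes the answer.

**Theorem 8.5 (The barrier is attained).** *Suppose $u=\chi\circ V$, where $\chi$ is increasing and bilipschitz and $V$ is $C^2$. Suppose also that $Q\preceq-\nabla^2V\preceq BQ$ on $Z$ for a fixed positive semidefinite $Q$ and some $B\ge1$. If $u$ is not ordinally linear, its least exponent is two, and $d_1$ attains it.*

*Proof.* For $F=u\circ z_R$, the utility $H=N(V\circ z_R)$ satisfies (11) with $p=2$. The bilipschitz condition gives $N(F)\le CH$ and $1-N(F)\ge(1-H)/C$ for a fixed $C$. Lemma 8.3 therefore gives (6) with $\alpha=1$ and $\beta=2$. Apply proposition 4.6 and theorem 7.2. □

On $(a,b)^k$ with $0<a<b<\infty$, this applies to every $M_p$ with $-\infty<p<1$. Take $V=\sum_iz_i^p/p$, or $V=\sum_i\log z_i$ when $p=0$. It also applies to the soft minimum $-\log\sum_ie^{-z_i}$. On a bounded box, the negative Hessian of that function is comparable to the quadratic form $\sum_{i,j}(v_i-v_j)^2$.

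## 9 Ordinal Maximin-STARC

### 9.1 Operational guarantees

An anchored maximin specification with finitely many weights has utility $F=\min_if_i$, with each $f_i$ affine on $\Omega$. If no $f_i$ is constant, then $F$ is unsatiated.

Corollary 8.2 excludes a uniformly sound and complete metric for regret in the declared maximin units. Section 4 gives the following guarantees for $d=d_1(F,G)$, where $F$ and $G$ are nonconstant maximin utilities.

1. The distance is zero exactly when the weak orders agree. It matches two-sided canonical regret within a factor of two.
2. If $\widehat G(y)-\widehat G(x)>2d$, then $F(y)>F(x)$.
3. If $F$ is unsatiated, (5) bounds regret in the declared units from both sides.
4. If $G$ is unsatiated and $y$ maximizes $G$, then $N(F)(y)\ge\widehat F(y)\ge\widehat G(y)-d=1-d$.

The last guarantee is cardinal, although $d$ is determined by the two orderings.

### 9.2 Polynomial-time computation

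**Theorem 9.1 (Tractability).** *Suppose the environment and the affine members of two nonconstant maximin utilities $F,G$ are given by rational data. In time polynomial in the input length and $1/\epsilon$, one can compute $\widehat\rho(F\mid G)$ within a factor $1+\epsilon$ and $d_1(F,G)$ within additive error $2\epsilon$. In particular, $d_1(F,G)=0$ is decidable in polynomial time.*

*Proof.* We use two standard facts: linear programs are solvable in polynomial time, and vertices of rational polytopes have polynomial bit length [Schrijver, 1986]. We may assume that $1/\epsilon$ is an integer.

Normalize $F$ by linear programming, and write each $f_i$ as a linear function of occupancy. Compute $m_i=\min_\Omega f_i$. Then

$$\varphi_F(t)=\max_{q'\in t\Omega}\ \min_i\big[f_i(q')+(1-t)m_i\big].$$

The condition $q'\in t\Omega$ consists of nonnegativity and the flow equations, with the initial distribution multiplied by $t$. It is linear in $(q',t)$. Hence $\{(c,t)\in[0,1]^2:\varphi_F(t)\ge c\}$ is the projection of a polytope of polynomial size.

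The lower boundary of this set is $\chi(c)=\min\{t:\varphi_F(t)\ge c\}$, and $\widehat F=\chi\circ F$. The function $\chi$ is convex, strictly increasing and piecewise linear. Its breakpoints are projections of vertices. All its slopes therefore lie in $(2^{-b},2^b)$ for a computable $b$ that is polynomially bounded in the input length.

Put $\sigma_j=2^{-b}(1+\epsilon)^j$, stopping at the first $J$ with $\sigma_J\ge2^b$. Then $J=O(b/\epsilon)$. For each $j$, one linear program finds a minimizer $c_j$ of $\chi(c)-\sigma_jc$, together with $\chi(c_j)$. Convexity gives $0=c_0\le\dots\le c_J=1$, and the slopes of $\chi$ between $c_j$ and $c_{j+1}$ lie in $[\sigma_j,\sigma_{j+1}]$.

Let $\widetilde\chi$ interpolate $\chi$ linearly at these points. Every increment of $\widetilde\chi$ is within a factor $1+\epsilon$ of the corresponding increment of $\chi$. In particular, $\widetilde F=\widetilde\chi\circ F$ satisfies $\|\widetilde F-\widehat F\|_\infty\le\epsilon$. Moreover, $\widetilde F$ is affine on each of the polynomially many cells

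$$\{x\in\Omega:\ f_i(x)\le f_l(x)\text{ for all }l,\quad c_j\le f_i(x)\le c_{j+1}\},$$

and these cells cover $\Omega$.

Write $G=\min_l g_l$. The condition $G(y)\ge G(x)$ holds exactly when some $l$ satisfies $g_{l'}(y)\ge g_l(x)$ for all $l'$. Enumerate $l$, a cell for $x$, and a cell for $y$. For each choice, maximizing $\widetilde F(x)-\widetilde F(y)$ is a linear program. The largest value is within a factor $1+\epsilon$ of $\widehat\rho(F\mid G)$. Doing this in both orders decides whether $d_1=0$, by theorem 4.3.

Finally, construct $\widetilde G$ in the same way. Maximizing $\pm(\widetilde F-\widetilde G)$ on each intersection of cells computes $\|\widetilde F-\widetilde G\|_\infty$, which is within $2\epsilon$ of $d_1(F,G)$. □

Together with section 9.1, this meets the ordinal maximin goal of Panda and Skalse [2026]. It uses a canonical utility where their open problem 18.1 suggested a distance between preference graphs.

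## 10 Limitations and Open Problems

### 10.1 Mathematical limitations

The classification concerns concave welfare applied to expected returns. It does not cover Pareto orders or utilities applied before expectation.

Regret is worst-case over policy pairs and is measured in the declared scale of $u$. A recoding of $u$ can therefore change the answer. For example, the geometric mean has $\kappa>0$ on the positive orthant, while its logarithm has $\kappa=0$.

Finite identifiability assumes noiseless comparisons, and the set $P_m$ is exponentially large. No empirical claim is made.

### 10.2 Open problems

**Open Problem 10.1 (General exponent).** Find a formula for the least exponent of an arbitrary welfare function with $\kappa(u)>0$.

**Open Problem 10.2 (Nonconcave welfare).** Theorem 4.3 holds for every continuous utility. Determine what replaces theorem 6.3 without concavity.

**Open Problem 10.3 (Computation beyond maximin).** Determine the complexity of approximating $d_\alpha$ for power means when $k$ is part of the input.

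## Conclusion

For concave multi-objective semantics, a positive doubling constant is equivalent both to the existence of a sound and complete reward metric and to finite identifiability. The linear bounds of scalar STARC require a weighted-sum ordering, and every other ordering costs at least a square. Maximin admits no uniform metric for regret in its declared units. On the control-equivalent scale it admits one that is tight within a factor of two and approximable in polynomial time.
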